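\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\TM}{\mathsf{M}}

\title{The Lossless Rate-Recovery Function of Markov Sources Is Uncomputable for Every Burst Length When the Recovery Window Is at Least 18}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov source is compressed frame by frame, the channel erases a burst of at most $B$ packets, and the receiver may skip $W$ further frames before it resumes lossless zero-delay playback. The least rate that permits this is the rate-recovery function $R(B,W)$ of Etezadi, Khisti and Trott, who determined it for $W=0$ and bounded it for $W\ge1$.

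It is shown that $R(B,W)$ has no effective characterization in general. For each fixed $B\ge1$ and $W\ge18$, no algorithm that is given the rational transition matrix of a finite, irreducible, aperiodic source can approximate $R(B,W)$ to within one bit, or to within any other constant. The source alphabet is part of the input. For the same $B$ and $W$ there is no finite-letter formula with computable cardinality bounds, and every computable list of converse bounds is strictly loose for some source. These conclusions cover the loss of a single packet, and they also hold for memoryless encoders. The proof is a reduction from the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ live} video encoder saves rate by describing each frame relative to the earlier ones. The price is that one lost packet can spoil many later frames. A designer would therefore like to know how much rate is needed to guarantee that the receiver recovers within a prescribed time.

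Etezadi, Khisti and Trott~\cite{EKT} made this question precise. In their model the frames are i.i.d.\ in space and Markov in time, at most $B$ consecutive packets are erased, and the decoder is excused during the burst and for $W$ more frames. For lossless recovery they proved
\begin{equation}
\frac{I(s_B;s_{B+W+1}|s_0)}{W+1}\;\le\;R(B,W)-H(s_1|s_0)\;\le\;\frac{I(s_B;s_{B+1}|s_0)}{W+1}.
\label{eq:EKT}
\end{equation}
The two sides agree when $W=0$. The exact value for $W\ge1$ was left open. Since the problem has one encoder, one receiver and no distortion measure, it is reasonable to expect that suitable auxiliary random variables would close the gap.

We show that they cannot. For every fixed $B\ge1$ and $W\ge18$, the map from a finite Markov source to $R(B,W)$ is not computable, even approximately. The channel and the deadline never change in our reduction, and the channel may be taken to erase only one packet. All of the difficulty is carried by the transition matrix of the source.

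The reason is that a packet is used by $W+1$ different recovering decoders, one for each position of the burst, and each of them lacks a different part of the past. We construct a source for which eighteen of these decoders subject the same packet to eighteen prescribed tests. The tests can all be passed at a target rate only if the packet encodes a permutation of the spatial coordinates that nearly solves a given system of equations. Whether such a permutation exists is undecidable. Most of the work lies in the converse, which must allow the encoder to mix data from different times arbitrarily.

Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:problem} fixes the model, and Section~\ref{sec:results} states the results. Section~\ref{sec:tests} constructs the tests and Section~\ref{sec:source} builds them into a Markov source. The coding scheme is given in Section~\ref{sec:upper} and the converse in Section~\ref{sec:lower}. Section~\ref{sec:concl} concludes. Three lemmas are proved in the appendices.

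{\bf Notations}: Logarithms are binary, $h_2$ is the binary entropy function, and $[N]=\{1,\dots,N\}$. All random variables take finitely many values. Bit vectors, matrices and ranks are over $\F$. We write $a_S$ for the restriction of a vector $a$ to a set $S$ of coordinates, and $\cH\setminus\theta$ for a collection $\cH$ of variables with the variable $\theta$ removed.

\section{Related Works}
\label{sec:related}

Sequential coding of correlated frames over an ideal channel goes back to Viswanathan and Berger~\cite{VB}. For the burst erasure model, the lower bound in~\eqref{eq:EKT} is attained by a class of linear deterministic sources~\cite{DCC}. The upper bound is tight for reversible sources if the encoder is required to be memoryless~\cite[Cor.~2]{EKT}. Etezadi, Khisti and Chen~\cite{EKC} combined truncated prediction with binning for Gauss-Markov sources. These works give bounds or solve special families. We are not aware of an earlier result on the computability of the rate-recovery function.

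K\"orner~\cite{Korner} drew attention to the question of what a single-letter characterization is and when one exists. Undecidability is now known for network coding and conditional independence~\cite{Li}, for entropic and almost entropic representability~\cite{KY,Yashfe}, and for linear information inequalities~\cite{Bag1,Bag2}. Quantum capacity~\cite{Quantum} and Gaussian network capacity~\cite{Gaussian} have recently been shown to be uncomputable. The strategy of expressing algebraic equations through entropies belongs to this literature and is not new here. Those results do not apply directly to streaming, where one cannot design a network, a decoder's losses must be consecutive, and all packets obey the same rate constraint.

Our one deep external ingredient is the theorem of Bowen, Chapman, Lubotzky and Vidick~\cite{BCLV,BCV}, which strengthens $\mathrm{MIP}^*=\mathrm{RE}$~\cite{MIP}. We also borrow several ideas, and prove the versions that we need. Keys are used as in Maurer's bounded-storage model~\cite{Maurer}. Lemma~\ref{lem:match} combines a conditioning step in the spirit of wringing~\cite{Ahlswede} with a biased form of the Friedgut--Kalai--Naor theorem~\cite{FKN}. Lemma~\ref{lem:common} combines the discrepancy method for number-on-the-forehead communication~\cite{BNS} with the minimax proof of the dense model theorem~\cite{Gowers,RTTV}.

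\section{Problem Statement}
\label{sec:problem}

We use the lossless model of~\cite{EKT}. Let $\{s_t\}$ be a stationary Markov chain on a finite alphabet with transition matrix $P$. The frame $s_t^n$ consists of the states at time $t$ of $n$ independent copies of the chain, which we call \emph{letters}. Both terminals know $s_{-1}^n$. At each time $0\le t\le\mathcal L$ the encoder sends a packet $f_t$ of at most $nR$ bits, computed from $s_{-1}^n,\dots,s_t^n$. The encoder is \emph{memoryless} if $f_t$ is computed from $s_t^n$ alone.

The channel erases at most $B$ consecutive packets, at a position unknown to the encoder. At time $t$ the decoder must estimate $s_t^n$ from $s_{-1}^n$ and the packets received so far, unless $t$ lies in the burst or among the $W$ times that follow it. Thus if the burst ends at time $j$, the next frame required is $s_{j+W+1}^n$.

A rate is feasible for horizon $\mathcal L$ if, for every admissible burst, the error probability of every required estimate vanishes as $n\to\infty$. The infimum of the feasible rates is nondecreasing in $\mathcal L$, and its limit is the \emph{rate-recovery function} $R_P(B,W)$. The same definition with memoryless encoders gives $R^{\mathrm{ml}}_P(B,W)\ge R_P(B,W)$.

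A \emph{rational source} is an irreducible, aperiodic, finite chain whose transition probabilities are rational. It is presented to an algorithm as the explicit matrix $P$.

\section{Main Results}
\label{sec:results}

\begin{thm}
\label{thm:main}
Fix integers $B\ge1$ and $W\ge18$. There is an algorithm that, given a Turing machine $\TM$ and a power of two $\kappa$, outputs a rational source $P$ and a rational number $r$ with the following properties.
\begin{enumerate}
\item If $\TM$ halts, then $R_P(B,W)\le R_P^{\mathrm{ml}}(B,W)\le r$ for every $\kappa$.
\item If $\TM$ does not halt, then $R_P(B,W)>r$ for all sufficiently large $\kappa$. \hfill$\Box$
\end{enumerate}
\end{thm}

The proof occupies Sections~\ref{sec:tests}--\ref{sec:lower}. To state the consequences, call a \emph{finite-letter formula} a minimization of the following kind. The variable is a joint distribution on finitely many specified finite alphabets. The objective is the maximum of finitely many rational linear combinations of entropies. The constraints are finitely many rational polynomial equations in the probabilities and non-strict rational linear inequalities in the entropies. Prescribed marginals and Markov chains are polynomial constraints. Hence this includes the usual expressions with any finite number of source symbols and with auxiliary variables of bounded cardinality.

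\begin{corol}
\label{cor:main}
Fix $B\ge1$ and $W\ge18$, and let $P$ range over rational sources. The following hold for $R_P(B,W)$, and equally for $R^{\mathrm{ml}}_P(B,W)$.
\begin{enumerate}
\item If an algorithm, given $P$, lists valid rational lower bounds on $R_P(B,W)$, then for some $P$ their supremum is strictly smaller than $R_P(B,W)$.
\item For no constant $c$ does an algorithm compute $R_P(B,W)$ from $P$ to within $c$ bits.
\item No algorithm produces from $P$ a finite-letter formula whose value is $R_P(B,W)$. \hfill$\Box$
\end{enumerate}
\end{corol}

\begin{proof}
1) Otherwise, given $\TM$, run the listing algorithm in parallel on the sources of Theorem~\ref{thm:main} for all $\kappa$, and stop when a listed bound exceeds the corresponding $r$. This procedure stops exactly when $\TM$ does not halt, which is impossible.

2) A code of length $n$ for the product source $P^{\otimes k}$ is a code of length $kn$ for $P$, and fewer than $k$ leftover letters can be sent uncoded. Hence $R_{P^{\otimes k}}=kR_P$. An algorithm with error $c$ would give one with error $c/k$ for every $k$, contradicting 1).

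3) Suppose the value of a finite-letter formula exceeds a rational $r$. By compactness and the explicit modulus of continuity of entropy, a fine enough grid certifies in each of its cells that either a constraint fails or the objective exceeds $r$. So all such $r$ can be listed, contradicting 1).
\end{proof}

\begin{remark}
The alphabets in Theorem~\ref{thm:main} grow with $\TM$ and $\kappa$, so it says nothing about a fixed alphabet. It also leaves $1\le W\le17$ open. Some restriction on $W$ is necessary, because~\eqref{eq:EKT} is a formula when $W=0$. The statement about $R_P^{\mathrm{ml}}$ shows that, for $W\ge18$, the formula of~\cite[Cor.~2]{EKT} for reversible sources has no computable extension to all sources.
\end{remark}

\section{From Turing Machines to Entropy Tests}
\label{sec:tests}

\subsection{Equations in a Permutation Matrix}

\begin{thm}[Bowen, Chapman, Lubotzky and Vidick]
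\label{thm:BCLV}
From a Turing machine $\TM$ one can compute a finite set $\Sigma$, a finite set $K$ of words in the free group on $\Sigma$, and a family $\mathcal D$ of subsets of $K$, with the following property. Given permutations $(\sigma_s)_{s\in\Sigma}$ of a nonempty finite set, call a point accepted if the set of words in $K$ that fix it belongs to $\mathcal D$. If $\TM$ halts, then for some choice of permutations every point is accepted. If $\TM$ does not halt, then the supremum over all choices of the fraction of accepted points is less than $1$. \hfill$\Box$
\end{thm}

This is the combination of Theorems~7.3 and~7.4 of~\cite{BCLV}, the second of which is proved in~\cite{BCV}. We have replaced the finitely many challenges of positive probability in their subgroup test by their conjunction.

A \emph{block system} consists of an integer $m_0$ and equations
\begin{equation}
\sum_{t\in\mathcal E_e}X_{u_tv_t}=\alpha_eI,\qquad e\in[k_0],
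\label{eq:block}
\end{equation}
where the nonempty sets $\mathcal E_e$ partition $[k]$, $u_t,v_t\in[m_0]$, and $\alpha_e\in\F$. A \emph{solution} of size $n$ is an $m_0n\times m_0n$ permutation matrix $X$ with $X^3=I$ whose $n\times n$ blocks $X_{uv}$ satisfy~\eqref{eq:block}. An \emph{approximate solution} is a sequence of permutation matrices, with $n\to\infty$, for which each of these equalities fails in only $o(n)$ entries.

\begin{lemma}
\label{lem:block}
From $\TM$ one can compute a block system that has a solution if $\TM$ halts, and has no approximate solution otherwise. \hfill$\Box$
\end{lemma}

The proof is in Appendix~\ref{app:block}. We fix this block system from now on.

\subsection{The Tests}

Put $m=km_0$ and index the coordinates of $\F^m$ by $(t,u)\in[k]\times[m_0]$. We use the following fixed matrices.
\begin{itemize}
\item $\mathsf C$ shifts $t$ cyclically, and $\mathsf D$ projects onto the coordinates with $t=1$.
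\item $\mathsf A$ is $k_0\times m$, and its row $e$ has ones at $(t,u_t)$, $t\in\mathcal E_e$.
\item $\mathsf Z$ is $m\times k_0$, and its column $e$ has ones at $(t,v_t)$, $t\in\mathcal E_e$. These columns have disjoint nonempty supports, so they are independent.
\item $\mathsf K$ is $(m-k_0)\times m$ with kernel equal to the image of $\mathsf Z$, and $\mathsf F$ satisfies $\mathsf F\mathsf Z=\mathrm{diag}(\alpha_e)$.
\end{itemize}
Let $N=mn$. A fixed matrix acts on $\F^N=\F^m\otimes\F^n$ letter by letter, and we omit the factor $\otimes I_n$. For $\Pi=I_k\otimes X$, the equations~\eqref{eq:block} say exactly that $(\mathsf A\Pi+\mathsf F)\mathsf Z=0$.

Let $x=(a_1,a_2,a_3)$ and $y=(b_1,b_2,b_3)$ with $a_l,b_l\in\F^N$. Let $S,T$ be independent, uniformly random subsets of $[N]$. The \emph{tests} $d_i$ and their \emph{nominal values} $\rho_i$ are as follows.
\[
\begin{array}{c|l|c}
i&d_i&\rho_i\\ \hline
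1,2&(a_2,\ b_2)&m\\
3,4&(a_3,\ b_3)&m\\
5&(a_1+a_2,\ a_1+a_3,\ b_1+b_2,\ b_1+b_3)&2m\\
6&(a_1+\mathsf Ca_3,\ a_2+\mathsf Da_3,\ b_1+\mathsf Cb_3,\ b_2+\mathsf Db_3)&2m\\
7&(\mathsf Ka_1,\ \mathsf Ab_1+\mathsf Fa_1)&m-k_0\\
8&(a_2+b_1,\ a_3+b_2,\ a_1+b_3)&2m\\
9&((a_1)_S,\ (b_1)_T)&3m/4\\
10,\dots,18&(x,\ y)&3m
\end{array}
\]
Each test is computed letter by letter. We fill in zeros so that each has $6m$ bits per letter. Put $\rho=\sum_{i=1}^{18}\rho_i$.

Substitute $b_l=\Pi a_l$ for $l=1,2,3$, where $\Pi$ is any $N\times N$ permutation matrix. Given $(S,T)$, each test becomes a linear function of $x$. By elimination, its rank, averaged over $(S,T)$, is $\rho_in$ plus an excess. The excess is zero except for $i=6,7,8$, where it is the rank of
\begin{equation}
\begin{pmatrix}\mathsf C\Pi+\Pi\mathsf C\\ \mathsf D\Pi+\Pi\mathsf D\end{pmatrix},\qquad(\mathsf A\Pi+\mathsf F)\mathsf Z,\qquad I+\Pi^3,
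\label{eq:excess}
\end{equation}
respectively. For $i=9$, note that each bit of $a_1$ is seen at least once with probability $3/4$. If $X$ is a solution and $\Pi=I_k\otimes X$, all three matrices in~\eqref{eq:excess} vanish.

\subsection{A Gap When the Machine Does Not Halt}

The role of $d_9$ is explained by the next lemma, proved in Appendix~\ref{app:match}.

\begin{lemma}
\label{lem:match}
Along a sequence $N\to\infty$, let $(a,b,V)$ be independent of $(S,T)$, with $a,b\in\F^N$. Suppose that $H(a|V)$ and $H(b|V)$ are $N-o(N)$ and that
\[
H(a_S,b_T|V,S,T)\le\tfrac34N+o(N).
\]
Then there is a randomized function $V'$ of $(a,b,V)$, with $I(V';a,b|V)=o(N)$, that determines $V$, a permutation matrix $\Pi$, and the vector $b+\Pi a$. \hfill$\Box$
\end{lemma}

\begin{prop}
\label{prop:gap}
If $\TM$ does not halt, there is $\epsilon_0>0$ such that, for all large $n$ and every joint distribution of $(x,y,V)$ independent of $(S,T)$,
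\begin{equation}
\sum_{i=1}^{9}\big[3N-H(x|V)+H(d_i|V,S,T)\big]\ \ge\ n\sum_{i=1}^9\rho_i+\epsilon_0n.
\label{eq:gap}
\end{equation}
\hfill$\Box$
\end{prop}

\begin{proof}
We suppress the conditioning on $(V,S,T)$. Define the nonnegative quantities
\[
\delta=3N-H(x),\qquad u_l=H(b_l|a_l),\qquad v=N-H(b_1).
\]
For any matrix $\Lambda$ that depends only on $V$,
\begin{equation}
H(\Lambda x)\ge E[\operatorname{rank}\Lambda]-\delta .
\label{eq:rank}
\end{equation}
Write $e_i=\delta+H(d_i)-\rho_in$. Applying~\eqref{eq:rank} to the components of the tests that involve only $x$ gives
\[
e_1,e_2\ge u_2,\qquad e_3,e_4\ge u_3,\qquad e_5,e_6,e_7\ge0 .
\]
From $d_8$ and $b_1$ we obtain $a_2$. With $b_2$ we then obtain $a_3$, and with $b_3$ we obtain $a_1$. Hence $H(x)\le H(d_8)+H(b_1)+u_2+u_3$, that is,
\[
e_8\ge v-u_2-u_3 .
\]
Pairing $S$ with its complement and $T$ with its complement, submodularity gives $H(d_9)\ge\frac14[H(a_1)+H(b_1)+H(a_1,b_1)]$. Hence
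\[
e_9\ge\tfrac12\delta+\tfrac14u_1-\tfrac14v .
\]
Adding these inequalities,
\[
\textstyle\sum_{i=1}^9e_i\ge\tfrac12\delta+\tfrac14u_1+u_2+u_3+\tfrac34v .
\]
Suppose the proposition is false. Then $\sum_ie_i=o(n)$ along a sequence $n\to\infty$. It follows that $\delta,u_1,u_2,u_3,v$ and every $e_i$ are $o(n)$.

Lemma~\ref{lem:match} now applies to $(a_1,b_1,V)$. Replace $V$ by $V'$. This changes entropies of functions of $(x,y)$ by $o(n)$, and makes $\Pi$ and $b_1+\Pi a_1$ functions of $V$.

Let $l\in\{2,3\}$ and $z=b_l+\Pi a_l$. We have $H(z|a_l)=u_l=o(n)$. Up to a function of $V$, $z$ equals $(b_1+b_l)+\Pi(a_1+a_l)$. So $e_5=o(n)$ gives $H(z|a_1+a_2,a_1+a_3)=o(n)$. The triple $(a_l,a_1+a_2,a_1+a_3)$ is an invertible function of $x$, whence $I(a_l;a_1+a_2,a_1+a_3)\le\delta$. The entropy $H(z)$ is at most the sum of these three quantities, so it is $o(n)$.

We may therefore substitute $b_l=\Pi a_l$ in $d_6,d_7,d_8$ at a cost of $o(n)$ in entropy. By~\eqref{eq:rank}, the matrices in~\eqref{eq:excess} have expected rank $o(n)$. Fix a value of $V$ for which all three ranks are $o(n)$.

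These matrices have at most $c$ nonzero entries in each row and column, with $c$ independent of $n$. Such a matrix of rank $r_0$ has at most $cr_0$ nonzero rows, since every nonzero row meets one of $r_0$ basis columns. Thus each has $o(n)$ nonzero entries. The approximate commutation with $\mathsf C$ and $\mathsf D$ then shows that $\Pi$ differs in $o(n)$ entries from $I_k\otimes X$, where $X$ is a permutation matrix completing the first diagonal block of $\Pi$. The other two matrices show that $X$ is an approximate solution. This contradicts Lemma~\ref{lem:block}.
\end{proof}

\section{Construction of the Source}
\label{sec:source}

\subsection{Episodes and Frames}

We describe one letter of the source. Put $L=18$. For every integer $g$ there is an \emph{episode} with the variables listed below. All variables of all episodes are independent and uniformly distributed.
\[
\begin{array}{l|c|l}
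\text{variable}&\text{birth time}&\text{value}\\ \hline
\text{ballast }\beta_g&g-B-W&b_0\text{ bits}\\
\text{keys }\theta_{g,l,t}&g-t&\text{a list of $\kappa$ words in }\F^{6m}\\
\text{addresses }\gamma_{g,i},\ i\in[L]&g-i&\text{an element of }[\kappa]\\
\text{table }\tau_g&g&\text{a map }[\kappa]^L\to\F^{3m}\\
y_g&g&\text{a word in }\F^{3m}\\
\text{seed }\omega_g&g+1&\text{two subsets of $[m]$, and an index $q_{g,l,t}\in[\kappa]$ for each key}
\end{array}
\]
There is one key for each $l\in[L]$ and each integer $t\in[1,L+B-1]\setminus[l,l+B-1]$. The subsets in the seed are this letter's part of $(S,T)$. Set
\[
x_g=\tau_g[\gamma_{g,1},\dots,\gamma_{g,L}],
\]
and let $d_{g,l}$ be the test $d_l$ evaluated on $(x_g,y_g,\omega_g)$. The \emph{outputs} of the episode are $c_g=(c_{g,1},\dots,c_{g,L})$, where
\[
c_{g,l}=d_{g,l}+\sum_t\theta_{g,l,t}[q_{g,l,t}] .
\]

The state $s_t$ consists of everything that is \emph{stored} at time $t$, according to three rules.
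\begin{itemize}
\item $y_g$ is stored at time $g$ only.
\item Any other variable of episode $g$, born at time $t$, is stored during $[t,\max(t+W,g)]$.
\item $c_g$ is stored during $[g+1,g+W+1]$.
\end{itemize}
Let $b_*$ be the number of bits in the state other than ballast, and take $b_0=(W+1)b_*$. The ballast serves only to simplify the binning conditions in Section~\ref{sec:upper}.

The state $s_{t+1}$ is a fixed function of $s_t$ and of the variables born at time $t+1$. Hence $\{s_t\}$ is a stationary Markov chain whose transition matrix $P$ is rational and computable. States far apart in time are independent, so the chain is irreducible and aperiodic on its support.

Let $\cH_t$ be the collection of variables born by time $t$. We leave out episodes $g<-W-2$, which do not affect any $s_t$ with $t\ge-1$. Let $h$ be the number of bits born at each time.

\subsection{The Effect of a Burst}

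Consider the burst $[j-B+1,j]$. Let $M_j$ be the collection of variables born during the burst that belong to episodes $g\ge j+W+1$. By the storage rules, the first required frame $s_{j+W+1}$ contains
\begin{equation}
M_j,\quad c_j,\dots,c_{j+W},\quad\text{and all variables born in $[j+1,j+W+1]$ except }y_{j+1},\dots,y_{j+W}.
\label{eq:content}
\end{equation}

For $1\le i\le W$, call the pair $(i,l)$ \emph{masked} if some key of $c_{j+i,l}$ is born during the burst. This happens when that key has $t\in[i,i+B-1]$, so it does not depend on $j$. The choice of keys ensures that
\begin{equation}
\text{for $i\le L$, the pair $(i,l)$ is masked if and only if }l\ne i .
\label{eq:masked}
\end{equation}
Thus a burst that ends at time $g-i$ leaves only test $i$ of episode $g$ readable. The same burst covers the birth of the address $\gamma_{g,i}$, and so hides $x_g$.

Let $\mu$ be the number of masked pairs, which does not depend on $\kappa$. Let $\nu=H(M_j,c_j|\cH_{j-B},\omega_j)$, computed for one letter. Under this conditioning $x_j$ and $y_j$ are uniform and $(M_j,c_j)$ is an affine function of uniform bits. So $\nu$ is an average of ranks, and is rational and computable. The threshold in Theorem~\ref{thm:main} is
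\begin{equation}
r=h+\frac{\nu+6m\mu+\rho}{W+1}.
\label{eq:r}
\end{equation}

\section{Coding Scheme: Proof of Part 1 of Theorem~\ref{thm:main}}
\label{sec:upper}

Suppose that $\TM$ halts. Let $X$ be a solution of size $n_0$ and put $\Pi=I_k\otimes X$. Group the letters into blocks of $n_0$, and send any leftover letters uncoded. For each block, let $u_t$ consist of
\begin{itemize}
\item the variables born at time $t$, with $y_t$ replaced by $y_t+(I_3\otimes\Pi)x_t$;
\item the outputs $c_{t-1}$;
\item all ballast in $s_t$, and all variables in $s_t$ that belong to episodes $g\ge t+W$.
\end{itemize}
The packet $f_t$ is a random bin index of the sequence of the $u_t$ over all blocks, with independent binning at different times. Since $u_t$ is a function of $s_t$, the encoder is memoryless. Entropies in this section are normalized by $n_0$.

The pair $(s_{t-1},u_t)$ determines $s_t$, and $H(u_t|s_{t-1})\le h\le r$. So at any rate above $r$, a decoder that knows the previous frame recovers the current one.

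The storage rules show that $(u_{t-W},\dots,u_t)$ also determines $s_t$. After a burst of length $B'\le B$ that ends at time $j$, the decoder therefore decodes $u_{j+1},\dots,u_{j+W+1}$ jointly, with side information $s_{j-B'}$. By the Markov property this side information is at least as useful as $\cH_{j-B}$. By the Slepian--Wolf theorem~\cite{SW,Cover}, it suffices to check that
\begin{equation}
H(u_\cT|u_{\cT^c},\cH_{j-B})\le|\cT|\,r
\label{eq:SW}
\end{equation}
for every nonempty $\cT\subseteq[j+1,j+W+1]$, where $\cT^c$ is the complement in this interval.

First let $\cT$ be the whole interval. The variables born in it, with the $y_t$ modified as above, contribute at most $(W+1)h$. Then $(M_j,c_j)$ contributes at most $\nu$. Only the outputs $c_{j+i,l}$ with $1\le i\le W$ remain. The masked ones contribute at most $6m\mu$. For an unmasked one, all its keys are known, and there are two cases.
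\begin{itemize}
\item If $i>L$, all addresses of the episode are known too, and the output contributes nothing.
\item If $i\le L$, then $l=i$. Since $y_{j+i}+(I_3\otimes\Pi)x_{j+i}$ is known, the output is a known affine function of $x_{j+i}$. The matrices in~\eqref{eq:excess} vanish, so it contributes at most $\rho_i$.
\end{itemize}
By~\eqref{eq:r} the total is at most $(W+1)r$.

Now let $\cT$ be a proper subset, and let $t^*$ be the largest element of $\cT^c$. Then $t^*\ge j+W+1-|\cT|$, and $(u_{t^*},\cH_{j-B})$ contains all ballast born by time $t^*$. So the left side of~\eqref{eq:SW} is at most $|\cT|(b_0+b_*)$. Since $h\ge b_0$ and $\nu\ge Bb_0$, we have $r\ge b_0+b_*$. This proves~\eqref{eq:SW}.

For each horizon, a union bound over the finitely many times and bursts gives one code that works for all of them. Hence $R^{\mathrm{ml}}_P(B,W)\le r$.

\section{Converse: Proof of Part 2 of Theorem~\ref{thm:main}}
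\label{sec:lower}

Suppose that $\TM$ does not halt. Take $\epsilon_0$ from Proposition~\ref{prop:gap} and put $\epsilon=\min(1,\epsilon_0/20)$. We assume $R_P(B,W)\le r$ and reach a contradiction for large $\kappa$.

Fix an integer $J\ge L$ and consider the bursts of length $B$ that end at $j=B,\dots,B+J-1$. Take a horizon beyond $B+J+W$ and a sequence of codes of rate $r+\epsilon/(W+1)$. In this section every source variable stands for its $n$ letters. The terms $o(n)$ may depend on $\kappa$ and $J$.

\subsection{What a Window Reveals About the Past}

Put $F_j=(f_{j+1},\dots,f_{j+W+1})$ and
\[
O_j=(\cH_{j-B},M_j,\omega_j,c_j),\qquad I_j=I(F_j,s_{j+W+1};\cH_j|O_j).
\]
Fano's inequality, for the decoder that has seen no erasure and for the decoder that recovers from the burst, gives
\begin{equation}
H(\cH_t|\cH_{t-1},f_t)=o(n),\qquad H(s_{j+W+1}|\cH_{j-B},F_j)=o(n).
\label{eq:fano}
\end{equation}
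Therefore
\begin{align*}
(W+1)rn+\epsilon n&\ge H(F_j|\cH_{j-B})=H(F_j|\cH_j)+I(F_j;\cH_j|\cH_{j-B})\\
&\ge(W+1)hn+I(F_j,s_{j+W+1};\cH_j|\cH_{j-B})-o(n)\\
&=(W+1)hn+\nu n+I_j-o(n),
\end{align*}
where the last step uses~\eqref{eq:content} and the independence of $\omega_j$ from $\cH_j$. By~\eqref{eq:r},
\begin{equation}
I_j\le(6m\mu+\rho+\epsilon)n+o(n).
\label{eq:budget}
\end{equation}

The coefficient of $n$ in~\eqref{eq:budget} does not depend on $\kappa$, and we use this as follows. Let $\theta$ be a key or an address that is born during the burst and belongs to one of the episodes $j+1,\dots,j+W$. Then $O_j$ is a function of $(\cH_j\setminus\theta,\omega_j)$, which is independent of $\theta$. Hence $I(\theta;F_j,s_{j+W+1},\cH_j\setminus\theta)\le I_j$. By~\eqref{eq:content}, adjoining $y_{j+1},\dots,y_{j+W}$ reveals all the variables born in $[j+1,j+W+1]$. So for large $n$,
\begin{equation}
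I(\theta;F_j,s_{j+W+1},\cH_{j+W+1}\setminus\theta)\le Cn,\qquad C=6m\mu+\rho+3mW+2 .
\label{eq:leak}
\end{equation}

\subsection{Dividing the Information Among Episodes}

Starting from $O_j$, reveal $\tau_g,f_g,\omega_g,c_g$ in this order, for $g=j+1,\dots,j+W$. All of these are functions of $(F_j,s_{j+W+1})$. Let $O_{j,g}$ be everything that is known just before $\tau_g$ is revealed. It is a function of
\[
\Xi_g=(\cH_{g-1},\omega_{g-1}).
\]
By the chain rule,
\begin{align}
I_j&\ge\sum_{g=j+1}^{j+W}\big[I(f_g;\cH_j|O_{j,g},\tau_g)+I(c_g;\cH_j|O_{j,g},\tau_g,f_g,\omega_g)\big]\notag\\
&\ge\sum_{g=j+1}^{j+W}\big[I(f_g;\Xi_g|O_{j,g},\tau_g)+H(c_g|O_{j,g},\tau_g,f_g,\omega_g)\big]-o(n).
\label{eq:chain}
\end{align}
The second step uses~\eqref{eq:fano}. Up to $o(n)$ bits, $(\cH_j,O_{j,g})$ determines $\Xi_g$, and together with $(f_g,\omega_g)$ it determines $c_g$.

We next show that a masked output is almost incompressible. Let $(g-j,l)$ be masked. Let $\theta$ be a key of $c_{g,l}$ born during the burst, and let $q\in[\kappa]^n$ be its index in the seed. Put
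\[
Y=(O_{j,g},\,f_g,\,\cH_g\setminus\theta,\,\omega_g\setminus q).
\]
Then $I(\theta;Y)\le Cn$ by~\eqref{eq:leak}. Moreover $q$ is independent of $(\theta,Y)$, because it is born after $f_g$ is sent. Given $q$, the $\kappa$ selections $\theta[q+e]$ are independent, where $e$ is added to every coordinate of $q$ modulo $\kappa$. Each has the same mutual information with $Y$, so
\[
\kappa\,I(\theta[q];Y|q)=\sum_{e=1}^{\kappa}I(\theta[q+e];Y|q)\le I(\theta;Y)\le Cn .
\]
The pair $(Y,q)$ determines $c_{g,l}+\theta[q]$ and all the other outputs of episode $g$. Hence $c_{g,l}$ has entropy at least $(6m-C/\kappa)n$ given $(O_{j,g},\tau_g,f_g,\omega_g)$ and those other outputs.

For $i\in[L]$, let $G_{g,i}$ consist of $O_{g-i,g}$ and all keys of episode $g$. This is again a function of $\Xi_g$. Define
\[
U_{g,i}=(G_{g,i},\tau_g,f_g),\qquad\lambda_{g,i}=I(f_g;\Xi_g|G_{g,i},\tau_g),\qquad\phi_{g,i}=\lambda_{g,i}+H(d_{g,i}|U_{g,i},\omega_g)\ge0 .
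\]
Consider the summand $g=j+i$ of~\eqref{eq:chain}. Its first term is at least $\lambda_{g,i}$, because conditioning on a further function of $\Xi_g$ can only decrease it. In its second term, expand first the output $c_{g,i}$, which is unmasked by~\eqref{eq:masked}. Conditioning on the keys shows that it contributes at least $H(d_{g,i}|U_{g,i},\omega_g)$. Adding the contributions of all masked outputs in~\eqref{eq:chain} gives
\[
I_j\ge\mu(6m-C/\kappa)n+\sum_{i=1}^L\phi_{j+i,i}-o(n).
\]
Together with~\eqref{eq:budget}, this yields
\begin{equation}
\sum_{i=1}^{L}\phi_{j+i,i}\le(\rho+\epsilon+\mu C/\kappa)n+o(n).
\label{eq:window}
\end{equation}

\subsection{A Common Auxiliary Variable}

Proposition~\ref{prop:gap} requires all tests to be conditioned on the same variable $V$, whereas the views $U_{g,i}$ differ. We cannot simply pool them, since together they may reveal every address, and hence $x_g$. The following lemma replaces the true joint distribution by another one. Each view keeps its own distribution, but pooling now does no harm.

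\begin{lemma}
\label{lem:common}
Fix positive integers $\ell,L$ and constants $C,\epsilon>0$. The following holds for every sufficiently large $\kappa$, as $n\to\infty$.

Let $\Xi=(\eta,\gamma_1,\dots,\gamma_L)$ have independent components, with each $\gamma_i$ uniform on $[\kappa]^n$. Let $\tau$ consist of $n$ independent uniform maps $[\kappa]^L\to\F^\ell$, independent of $\Xi$, and let $x=\tau[\gamma_1,\dots,\gamma_L]$ letter by letter. Let $y\in\F^{\ell n}$ and $f$ be jointly distributed with these in any way, where $\eta$ and $f$ take $2^{O(n)}$ values. Let $G_i$ be functions of $\Xi$, put $U_i=(G_i,\tau,f)$ and $V=(\Xi,\tau,f)$, and assume that
\[
I(\gamma_i;U_i,\Xi\setminus\gamma_i)\le Cn,\qquad i\in[L].
\]
Then there is a distribution $\QQ$ of $(V,x,y)$, under which $x$ need not equal $\tau[\gamma_1,\dots,\gamma_L]$, such that for every $i\in[L]$:
\begin{enumerate}
\item the distribution of $(U_i,x,y)$ under $\QQ$ is within $o(1)$ of its true distribution in total variation;
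\item $H_\QQ(x,y|V)\ge\ell n-I(f;\Xi|G_i,\tau)-\epsilon n-o(n)$. \hfill$\Box$
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:common}. Fix an episode $g$ for which all the bursts ending at $g-1,\dots,g-L$ are among those considered, and drop $g$ from the notation. By~\eqref{eq:leak} with $j=g-i$ and $\theta=\gamma_{g,i}$, the lemma applies with $\ell=3m$. Since the alphabets have size $2^{O(n)}$, part 1 shows that entropies involving only $(U_i,x,y)$ and an independent seed change by $o(n)$ on passing to $\QQ$.

Let $\zeta=H_\QQ(y|x,V)$. As $U_i$ is a function of $V$, the two parts of the lemma give, for $i\le9$,
\begin{equation}
\phi_i\ge3N-H_\QQ(x|V)-\zeta+H_\QQ(d_i|V,S,T)-\epsilon n-o(n).
\label{eq:first9}
\end{equation}
The last nine tests compensate for the term $-\zeta$. Applying the lemma a second time, with $y$ replaced by a constant, shows that $\lambda_i+H(x|U_i)\ge3N-\epsilon n-o(n)$. Hence, for $10\le i\le18$,
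\begin{equation}
\phi_i=\lambda_i+H(x|U_i)+H(y|x,U_i)\ge\rho_in+\zeta-\epsilon n-o(n).
\label{eq:last9}
\end{equation}
Adding~\eqref{eq:first9} and~\eqref{eq:last9} over $i$ cancels $\zeta$. Proposition~\ref{prop:gap}, applied to $\QQ$, then gives
\begin{equation}
\sum_{i=1}^{L}\phi_{g,i}\ge(\rho+\epsilon_0-18\epsilon)n-o(n).
\label{eq:episode}
\end{equation}

\subsection{Completion of the Proof}

Sum~\eqref{eq:window} over the $J$ bursts. The terms on the left are nonnegative, and they include all $L$ terms of $J-17$ episodes. Using~\eqref{eq:episode} and letting $n\to\infty$,
\[
(J-17)(\rho+\epsilon_0-18\epsilon)\le J(\rho+\epsilon+\mu C/\kappa).
\]
The requirement on $\kappa$ in Lemma~\ref{lem:common} does not depend on $J$. Letting $J\to\infty$ gives $\epsilon_0\le19\epsilon+\mu C/\kappa$. Since $\epsilon\le\epsilon_0/20$, this is false for large $\kappa$. Theorem~\ref{thm:main} is proved.

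\section{Conclusions}
\label{sec:concl}

For every burst length $B\ge1$ and every recovery window $W\ge18$, the lossless rate-recovery function of finite Markov sources cannot be computed or approximated, and has no finite-letter formula with computable cardinality bounds. In this range any pair of computable bounds, including~\eqref{eq:EKT}, must leave a gap for some source. Exact results therefore have to rely on special structure in the source, as the known ones for linear sources and for reversible sources with memoryless encoders do.

The number $18$ is the number of tests that we used, and we have not tried to minimize it. It remains open whether $R(B,1)$ is computable. Our construction also does not address sources on a fixed alphabet, reversible sources with general encoders, or the Gauss-Markov problem.

\appendices

\section{Proof of Lemma~\ref{lem:block}}
\label{app:block}

A \emph{partial permutation} is a $0$--$1$ matrix with at most one $1$ in each row and column. This class is closed under products and transposes. Changing $o(n)$ entries of the factors, within the class, changes $o(n)$ entries of a product of bounded length.

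\emph{Step 1: Polynomial equations.} Take $\Sigma,K,\mathcal D$ from Theorem~\ref{thm:BCLV}. Introduce unknown $n\times n$ partial permutations $\sigma_s$ for $s\in\Sigma$, and $e_{w,c}$ for $w\in K$ and $c\in\{0,1,2,3\}$. Let $\sigma_w$ be the product that corresponds to the word $w$, with transposes in place of inverses. Impose
\begin{gather*}
\sigma_s\sigma_s^{\mathsf T}=I,\qquad e_{w,c}=e_{w,c}e_{w,c}^{\mathsf T},\qquad\textstyle\sum_{c=0}^3e_{w,c}=I,\\
\sigma_we_{w,0}=e_{w,0},\qquad e_{w,c}\sigma_we_{w,c}=0\quad(c=1,2,3),\\
\prod_{w\in D}e_{w,0}\prod_{w\in K\setminus D}(I+e_{w,0})=0\qquad(D\subseteq K,\ D\notin\mathcal D).
\end{gather*}
Suppose that every point is accepted. Let $e_{w,0}$ be the diagonal indicator of the fixed points of $\sigma_w$. Let $e_{w,1},e_{w,2},e_{w,3}$ indicate a proper $3$-coloring of its other cycles. All the equations then hold.

Conversely, suppose that each equation fails in $o(n)$ entries. After $o(n)$ changes, the $\sigma_s$ are permutations and the $e_{w,c}$ are diagonal. The first two lines then show that, at all but $o(n)$ points, $e_{w,0}$ equals $1$ exactly when $w$ fixes the point. The last line shows that all but $o(n)$ points are accepted. So $\TM$ halts.

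\emph{Step 2: Triangular relations.} Add an unknown constrained to equal $I$, and new unknowns for the transposes and partial products that occur. The system becomes a list of linear equations together with relations $p''=(pp')^{\mathsf T}$, and we may assume that every unknown occurs in such a relation. Exact and approximate solvability are unchanged.

\emph{Step 3: One permutation matrix.} For each relation $p''=(pp')^{\mathsf T}$, place on the diagonal of $X$ an array
\[
\begin{pmatrix}0&Y&0\\0&0&Y'\\Y''&0&0\end{pmatrix},
\]
where $Y,Y',Y''$ each consist of $3\times3$ blocks of size $n$. The blocks $Y_{11},Y'_{11},Y''_{11}$ stand for $p,p',p''$. As the equations~\eqref{eq:block}, require that all blocks of $X$ outside these matrices $Y,Y',Y''$ vanish, that $Y_{13}=Y'_{21}=0$, that blocks standing for the same unknown are equal, and that the linear equations of Step 2 hold.

These equations give $(YY')_{11}=pp'$, while $X^3=I$ gives $Y''=(YY')^{\mathsf T}$. Hence $p''=(pp')^{\mathsf T}$. The same deductions hold up to $o(n)$ entries for an approximate solution. Conversely, given an exact solution of Step 2, take the permutation matrix
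\[
Y=\begin{pmatrix}p&I+pp^{\mathsf T}&0\\I+p^{\mathsf T}p&p^{\mathsf T}&0\\0&0&I\end{pmatrix}.
\]
Form $Y'$ in the same way from $p'$, with block indices $2$ and $3$ exchanged, and put $Y''=(YY')^{\mathsf T}$. This gives a solution of the block system. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:match}}
\label{app:match}

Let $S_p$ and $T_q$ be independent random subsets of $[N]$, independent of $(a,b,V)$, that contain each index independently with probabilities $p$ and $q$.

\emph{Step 1: Conditioning on a few bits.} Put $G(p,q)=\frac1NH(a_{S_p},b_{T_q}|V,S_p,T_q)$. Its derivative
\[
\partial_pG=\frac1N\sum_{i}H(a_i|a_{S_p\setminus\{i\}},b_{T_q},V,S_p,T_q)
\]
is nonincreasing in $p$. So $G$ is concave in $p$, and likewise in $q$. We have $G(0,0)=0$, and $G\ge1-\xi$ at the other three corners, for some $0\le\xi=o(1)$. Hence $G-(p+q-pq)+\xi$ is nonnegative and concave in each variable. By hypothesis it is $o(1)$ at $(\frac12,\frac12)$. A nonnegative concave function on $[0,1]$ is at most twice its value at $\frac12$. It follows that $|G-(p+q-pq)|\le\xi'$ on the whole square, for some $0<\xi'=o(1)$.

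For $p=\sqrt{\xi'}$, concavity gives
\[
\partial_pG(p,q)\le\frac{G(p,q)-G(0,q)}{p}\le1-q+2\sqrt{\xi'}.
\]
Replace $V$ by $(V,S_p,a_{S_p})$. This adds $o(N)$ bits of information, so $H(a|V)$ and $H(b|V)$ remain $N-o(N)$. For every $q$ we now have
\begin{equation}
\frac1N\sum_iH(a_i|V,T_q,b_{T_q})\le1-q+o(1).
\label{eq:B1}
\end{equation}

\emph{Step 2: Conditional means.} Let $i$ be uniform on $[N]$ and independent of everything else. Put $A=(-1)^{a_i}$, and for a fixed set $T$ put $M(T)=E[A\,|\,i,V,b_T]$. Let $\psi(t)=1-h_2(\frac{1+t}2)$. Its power series shows that $t^2/2\le\psi(t)\le t^2$ on $[-1,1]$, with equality on the right only at $0$ and $\pm1$. By~\eqref{eq:B1},
\begin{equation}
EM(T_q)^2\ge E\psi(M(T_q))\ge q-o(1).
\label{eq:B2}
\end{equation}

We claim that $E[M(T)M(T')]=o(1)$, uniformly over disjoint sets $T,T'$. Draw $\tilde a$ from the conditional distribution of $a$ given $(V,b_T)$, using fresh randomness. Then
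\[
I(\tilde a;b_{T'}|V)\le I(b_T;b_{T'}|V)\le N-H(b|V)=o(N),
\]
so $H(\tilde a|V,b_{T'})=N-o(N)$. The conditional mean of $(-1)^{\tilde a_i}$ given $(i,V,b_{T'})$ is $E[M(T)|i,V,b_{T'}]$. Since $\psi(t)\ge t^2/2$, this mean is $o(1)$ in $L^2$. The claim follows.

Because $E[AM(T)]=EM(T)^2$, we obtain
\[
0\le E\big(A-M(T_q)-M(T_q^c)\big)^2=1-EM(T_q)^2-EM(T_q^c)^2+o(1).
\]
So both inequalities in~\eqref{eq:B2} are equalities up to $o(1)$.

Now let $T_1,T_2$ be disjoint random sets whose joint memberships are i.i.d.\ over the indices and independent of $(i,a,b,V)$. Expanding the square gives
\[
E\big(M(T_1\cup T_2)-M(T_1)-M(T_2)\big)^2=EM(T_1\cup T_2)^2-EM(T_1)^2-EM(T_2)^2+o(1)=o(1).
\]
If $T,T'$ are such sets but are not disjoint, split them into their intersection and their two differences. This gives
\begin{equation}
E[M(T)M(T')]=\Pr(1\in T\cap T')+o(1).
\label{eq:B3}
\end{equation}

\emph{Step 3: One coordinate decides.} Fix $q\in(0,\frac12)$ and write $T=T_q$. For each value of $\omega=(i,a,b,V)$, regard $\varphi(T)=AM(T)\in[-1,1]$ as a function of $T$. Expand it in the $q$-biased Fourier basis, and let $w_k$ be its weight on level $k$, averaged over $\omega$. Obtain $T'$ from $T$ by resampling each membership with probability $1-z$. Then~\eqref{eq:B3} reads
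\[
\sum_kz^kw_k=q^2+zq(1-q)+o(1).
\]
The second difference at $z=0,\frac12,1$ gives $\sum_{k\ge2}w_k=o(1)$. Also $w_0=q^2+o(1)$ and $E\varphi=E\varphi^2=q+o(1)$, so the constant coefficient is $q+o(1)$ in $L^2$. Therefore
\[
E(\varphi-q-\Lambda)^2=o(1),\qquad\Lambda=\sum_jc_j(\omega)\big(1\{j\in T\}-q\big),
\]
where $\Lambda$ is the level-one part of $\varphi$.

Near equality in~\eqref{eq:B2} shows that $\varphi$ is close to $\{-1,0,1\}$ in probability. The identity $E\varphi=E\varphi^2$ excludes $-1$. Thus, outside a set of $\omega$ of probability $o(1)$, the distribution of $\varphi(T)$ given $\omega$ tends to Bernoulli$(q)$.

Given $\omega$, the second and third moments of $\Lambda$ are $q(1-q)\sum_jc_j^2$ and $q(1-q)(1-2q)\sum_jc_j^3$. Its fourth moment is bounded in terms of $q$, since $q(1-q)\sum_jc_j^2\le1$. So the second and third moments converge to those of a centered Bernoulli variable. That is, $\sum_jc_j^2\to1$ and $\sum_jc_j^3\to1$ in probability. As $\sum_jc_j^3\le(\max_jc_j)\sum_jc_j^2$, the largest coefficient tends to $1$, and the sum of the squares of the others tends to $0$. If $J=J(\omega)$ is the index of the largest coefficient, then
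\begin{equation}
E\big(\varphi(T)-1\{J\in T\}\big)^2=o(1).
\label{eq:B4}
\end{equation}

\emph{Step 4: The index $J$ avoids small sets.} Let $\mathcal K\subseteq[N]$ be a function of $(a,b,V)$ with $E|\mathcal K|=o(N)$. We claim that $\Pr(J\in\mathcal K)=o(1)$.

Obtain $T'$ from $T$ by resampling the memberships in $\mathcal K$. Like $T$, the set $T'$ is $q$-biased and independent of $\omega$, so it satisfies~\eqref{eq:B4}. Let $Y=(T,b_T,T',b_{T'})$. The symmetric difference of $T$ and $T'$ has expected size $o(N)$, so $H(Y|T)\le qN+o(N)$. Hence
\[
H(a_i|i,V,Y)\ge\tfrac1NH(a|V,Y)\ge1-q-o(1).
\]
On the other hand, $(i,V,Y)$ determines $M(T)$ and $M(T')$. When one of them exceeds $\frac12$ in absolute value, use its sign to guess $A$. By~\eqref{eq:B4}, a wrong guess is made with probability $o(1)$, and a guess is made with probability
\[
\Pr(J\in T\cup T')+o(1)=q+q(1-q)\Pr(J\in\mathcal K)+o(1).
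\]
Fano's inequality gives $H(a_i|i,V,Y)\le1-q-q(1-q)\Pr(J\in\mathcal K)+o(1)$. The claim follows.

\emph{Step 5: The permutation.} The index $J$ depends on $(a,b)$, and it remains to remove this dependence. Let $Z=(V,T,b_T)$ and $\beta_j=E[(-1)^{b_j}|Z]$. Since $H(b|Z)\ge(1-q)N-o(N)$, we have $E\sum_{j\notin T}\beta_j^2=o(N)$. Apply Step 4 to the set of $j$ for which $E[1\{j\notin T\}\beta_j^2\,|\,a,b,V]$ exceeds a threshold that tends to zero slowly. This gives
\[
E[1\{J\notin T\}\beta_J^2]=o(1).
\]
Conditionally on the event $J\notin T$, which has probability $1-q$, we thus have $\beta_J\to0$ in probability. By~\eqref{eq:B4} we also have $\varphi(T)\to0$ and $\varphi(T\cup\{J\})\to1$.

Consequently, with probability at least $1-q-o(1)$ over $(i,Z)$, there is an index $j$ with the following properties under the conditional distribution given $Z$. Both $a_i$ and $b_j$ have bias $o(1)$, and some value of $b_j$ implies some value of $a_i$ with probability $1-o(1)$. For two nearly unbiased bits, this means that $a_i+b_j$ is constant with probability $1-o(1)$.

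We can therefore choose a map $\pi:[N]\to[N]$ and a vector $c$, both functions of $Z$, such that the vector with entries $e_i=a_i+b_{\pi(i)}+c_i$ has expected weight at most $(q+o(1))N$. Then
\[
(1-q-o(1))N\le H(a|Z)\le E|\pi([N])|+(h_2(q)+o(1))N .
\]
So $\pi$ can be made a bijection by changing at most $(q+h_2(q)+o(1))N$ of its values on average. Recompute $e$ for this bijection and put $V'=(Z,e)$. Then $V'$ determines $\pi$ and all the sums $a_i+b_{\pi(i)}$. For small $q$,
\[
I(V';a,b|V)\le\big(q+h_2(2q+h_2(q))+o(1)\big)N .
\]
Letting $q$ tend to zero slowly enough as $N\to\infty$ completes the proof. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:common}}
\label{app:common}

Write $\gamma=(\gamma_1,\dots,\gamma_L)$. We work on the set of all tuples $(\Xi,\tau,f,x,y)$, with $x$ a free coordinate. It has $2^{O(n)}$ elements. The true distribution $\PP$ is supported on $\{x=\tau[\gamma]\}$. For a distribution $\QQ$, let $\QQ_0$ be its marginal on $\Xi$, and for $i\in[L]$ let $\QQ_i$ be its marginal on $(U_i,x,y)$.

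Let $\psi=(\psi_0,\dots,\psi_L)$ range over real functions $\psi_0(\Xi)$ and $\psi_i(U_i,x,y)$ bounded in absolute value by $n^2$. Let $\QQ^\psi$ be the distribution proportional to $2^{\sum_i\psi_i}$. We will show that, for large $n$ and every such $\psi$,
\begin{equation}
D(\PP\|\QQ^\psi)\ge(\ell-\epsilon)n .
\label{eq:C1}
\end{equation}

\emph{Step 1: The bound~\eqref{eq:C1} suffices.} The function $H(\QQ)+\sum_i(E_\QQ\psi_i-E_\PP\psi_i)$ is concave in $\QQ$ and affine in $\psi$. The minimax theorem gives
\[
\max_\QQ\Big[H(\QQ)-n^2\sum_{i=0}^L\|\QQ_i-\PP_i\|_1\Big]=\min_\psi\big[H(\PP)+D(\PP\|\QQ^\psi)\big].
\]
Take a maximizer $\QQ$. Since $H(\QQ)=O(n)$ and the right side is nonnegative, $\|\QQ_i-\PP_i\|_1=O(1/n)$ for all $i$. This proves part 1. It also gives, for $i\in[L]$,
\[
H_\QQ(V)\le H_\QQ(\Xi)+H_\QQ(\tau,f|G_i)=H_\PP(V)+I_\PP(f;\Xi|G_i,\tau)+o(n),
\]
where we used the independence of $\tau$ and $\Xi$ under $\PP$. By~\eqref{eq:C1}, $H(\QQ)\ge H_\PP(V)+(\ell-\epsilon)n$. Subtracting proves part 2.

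\emph{Step 2: Reduction to cylinder intersections.} From now on, probabilities and entropies refer to $\PP$ unless stated otherwise. List the values of $G_i$ in order of decreasing conditional probability given $\Xi\setminus\gamma_i$, and let $w_i\ge1$ be the position of the actual value. Then $w_i$ is a function of $\Xi$, and $G_i$ is a function of $(\Xi\setminus\gamma_i,w_i)$. Moreover
\[
E\log w_i\le H(G_i|\Xi\setminus\gamma_i)\le Cn .
\]
Comparison with the distribution proportional to $w^{-2}$ gives $H(w_i)\le2Cn+1$. Define
\[
\Upsilon_0=(\eta,w_1,\dots,w_L,\lfloor\psi_0\rfloor),\qquad\Upsilon=(\Upsilon_0,\tau,f,x,y,\lfloor\psi_1\rfloor,\dots,\lfloor\psi_L\rfloor).
\]
Let $\cA$ and $\cC$ be the sets of values of $\gamma$ that are compatible with $\Upsilon_0$ and with $\Upsilon$, respectively, when $x$ is treated as free. The set $\cA$ is a function of $\Xi$, so it is independent of $\tau$. The indicator of $\cC$ has the form $1_\cA\prod_{i=1}^L\chi_i$, where $\chi_i$ is $0$--$1$ valued and does not depend on $\gamma_i$.

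Let $\cC'=\{\gamma\in\cC:\tau[\gamma]=x\}$. Given $\Upsilon$, the distribution $\PP$ is supported on $\cC'$, whereas $\QQ^\psi$ is uniform on $\cC$ up to a factor $2^{L+1}$. Writing $\mathsf u$ for the uniform measure on the values of $\gamma$, we obtain
\begin{equation}
D(\PP\|\QQ^\psi)\ge E\log\frac{\mathsf u(\cC)}{\mathsf u(\cC')}-L-1 .
\label{eq:C2}
\end{equation}

The set $\cC$ is usually not too small. The hypothesis and the chain rule give $I(\gamma;\eta,\tau,f)\le LCn$. The remaining components of $\Upsilon$ have total entropy at most $2LCn+2\ell n+O(\log n)$. Hence, for large $n$,
\begin{equation}
E[-\log\mathsf u(\cC)]\le I(\gamma;\Upsilon)\le C_1n,\qquad C_1=3LC+2\ell+1 .
\label{eq:C3}
\end{equation}

\emph{Step 3: Discrepancy.} For $z\in(\F^\ell)^n$, put $F_z(\gamma)=1_\cA(\gamma)(-1)^{z\cdot\tau[\gamma]}$. Applying the Cauchy--Schwarz inequality once for each $\gamma_i$, as in~\cite{BNS}, removes the factors $\chi_i$ and gives
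\[
\Big|E_{\mathsf u}\,F_z\prod_i\chi_i\Big|\le\|F_z\|_\square,\qquad\|F_z\|_\square^{2^L}=E_{\gamma^0,\gamma^1}\prod_{v\in\{0,1\}^L}F_z(\gamma_1^{v_1},\dots,\gamma_L^{v_L}),
\]
where $\gamma^0,\gamma^1$ are independent and uniform.

Average the last product over $\tau$, with $\cA$ fixed. Suppose that in some letter with $z\ne0$ we have $\gamma_i^0\ne\gamma_i^1$ for all $i$. Then $2^L$ distinct entries of that letter's table are read, and the average is zero. In each letter this condition fails with probability at most $L/\kappa$. So if $z$ has $|z|$ nonzero letters, Jensen's inequality gives
\begin{equation}
E\|F_z\|_\square\le(L/\kappa)^{|z|/2^L}.
\label{eq:C4}
\end{equation}

Choose $\xi\in(0,\frac12)$ with $h_2(\xi)+2\ell\xi<\epsilon$. Expand the indicator of $\tau[\gamma]=x$ in characters, and bound each term with $|z|\le\xi n$ trivially. This gives
\begin{equation}
2^{\ell n}\,\mathsf u(\cC')\le2^{(h_2(\xi)+\ell\xi)n}\,\mathsf u(\cC)+\Delta,\qquad\Delta=\sum_{|z|>\xi n}\|F_z\|_\square .
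\label{eq:C5}
\end{equation}
Let $\kappa$ be so large that $2^\ell(L/\kappa)^{\xi/2^L}<2^{-C_1/\xi}$. This condition involves only $\ell,L,C$ and $\epsilon$. Markov's inequality with~\eqref{eq:C4} gives $\Pr(\Delta>2^{-C_1n/\xi})=o(1)$. With~\eqref{eq:C3} it gives $\Pr(\mathsf u(\cC)<2^{-C_1n/\xi})\le\xi$. Thus $\Delta\le\mathsf u(\cC)$ with probability at least $1-\xi-o(1)$.

Use~\eqref{eq:C5} on this event, and $\mathsf u(\cC')\le\mathsf u(\cC)$ on its complement. Then
\[
E\log\frac{\mathsf u(\cC)}{\mathsf u(\cC')}\ge\big(\ell-h_2(\xi)-2\ell\xi-o(1)\big)n ,
\]
uniformly in $\psi$. Together with~\eqref{eq:C2}, this proves~\eqref{eq:C1}. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{EKT}
F.~Etezadi, A.~Khisti, and M.~Trott, ``Zero-delay sequential transmission of Markov sources over burst erasure channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~60, 2014; arXiv:1410.2326.

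\bibitem{VB}
H.~Viswanathan and T.~Berger, ``Sequential coding of correlated sources,'' \emph{IEEE Trans. Inform. Theory}, vol.~46, pp.~236--246, 2000.

\bibitem{DCC}
F.~Etezadi, A.~Khisti, and M.~Trott, ``Prospicient real-time coding of Markov sources over burst erasure channels: Lossless case,'' in \emph{Proc. Data Compression Conf.}, 2012; see also arXiv:1202.5259.

\bibitem{EKC}
F.~Etezadi, A.~Khisti, and J.~Chen, ``A truncated prediction framework for streaming over erasure channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~63, pp.~7322--7351, 2017.

\bibitem{Korner}
J.~K\"orner, ``The concept of single-letterization in information theory,'' in \emph{Open Problems in Communication and Computation}. Springer, 1987.

\bibitem{Li}
C.~T. Li, ``Undecidability of network coding, conditional information inequalities, and conditional independence implication,'' \emph{IEEE Trans. Inform. Theory}, vol.~69, 2023.

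\bibitem{KY}
L.~K\"uhne and G.~Yashfe, ``On entropic and almost multilinear representability of matroids,'' arXiv:2206.03465.

\bibitem{Yashfe}
G.~Yashfe, ``On the recognition problem for limits of entropy functions,'' arXiv:2509.06302.

\bibitem{Bag1}
``Undecidability of bag query containment and unconditional linear information inequalities,'' arXiv:2612.24918.

\bibitem{Bag2}
``Diophantus strikes back: Undecidability of bag containment,'' arXiv:2612.33121.

\bibitem{Quantum}
``The uncomputability of quantum capacity,'' arXiv:2612.19998.

\bibitem{Gaussian}
``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.

\bibitem{BCLV}
L.~Bowen, M.~Chapman, A.~Lubotzky, and T.~Vidick, ``The Aldous--Lyons conjecture I: Subgroup tests,'' arXiv:2408.00110.

\bibitem{BCV}
L.~Bowen, M.~Chapman, and T.~Vidick, ``The Aldous--Lyons conjecture II: Undecidability,'' arXiv:2501.00173.

\bibitem{MIP}
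Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright, and H.~Yuen, ``$\mathrm{MIP}^*=\mathrm{RE}$,'' arXiv:2001.04383.

\bibitem{Maurer}
U.~M. Maurer, ``Conditionally-perfect secrecy and a provably-secure randomized cipher,'' \emph{J. Cryptology}, vol.~5, pp.~53--66, 1992.

\bibitem{Ahlswede}
R.~Ahlswede, ``The rate-distortion region for multiple descriptions without excess rate,'' \emph{IEEE Trans. Inform. Theory}, vol.~31, pp.~721--726, 1985.

\bibitem{FKN}
E.~Friedgut, G.~Kalai, and A.~Naor, ``Boolean functions whose Fourier transform is concentrated on the first two levels,'' \emph{Adv. Appl. Math.}, vol.~29, pp.~427--437, 2002.

\bibitem{BNS}
L.~Babai, N.~Nisan, and M.~Szegedy, ``Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs,'' \emph{J. Comput. Syst. Sci.}, vol.~45, pp.~204--232, 1992.

\bibitem{Gowers}
W.~T. Gowers, ``Decompositions, approximate structure, transference, and the Hahn--Banach theorem,'' \emph{Bull. London Math. Soc.}, vol.~42, pp.~573--606, 2010.

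\bibitem{RTTV}
O.~Reingold, L.~Trevisan, M.~Tulsiani, and S.~Vadhan, ``Dense subsets of pseudorandom sets,'' in \emph{Proc. IEEE FOCS}, 2008.

\bibitem{SW}
D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inform. Theory}, vol.~19, pp.~471--480, 1973.

\bibitem{Cover}
T.~M. Cover, ``A proof of the data compression theorem of Slepian and Wolf for ergodic sources,'' \emph{IEEE Trans. Inform. Theory}, vol.~21, pp.~226--228, 1975.

\end{thebibliography}
\end{document}
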